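\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\providecommand{\R}{\mathbb{R}}
\providecommand{\HH}{\mathbb{H}}
\providecommand{\Id}{\mathrm{Id}}
\providecommand{\dd}{\mathrm{d}}
\providecommand{\tr}{\mathrm{tr}}
\providecommand{\dv}{\operatorname{div}}
\providecommand{\Rm}{\mathrm{Rm}}
\providecommand{\mass}{\mathbf{M}}

\begin{document}
\title{Robust Path Attributions Require Hyperbolic Geometry: A Classification of Data Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Robust Path Attributions Require Hyperbolic Geometry}
\institute{}
\maketitle

\begin{abstract}
We determine the geometries in which path-based explanations can be uniformly Lipschitz in the input. A complete Riemannian manifold of bounded geometry admits such a path method if and only if it is Gromov hyperbolic and uniformly contractible. On the universal cover of a closed manifold, Riemannian Integrated Gradients has this property exactly when the geodesic flow is Anosov. On a Riemannian disc with Cheeger constant $h$, the best possible coefficient of the network's Hessian in the Lipschitz bound is $2/(\pi h)$, and geodesics can miss it by an arbitrarily large factor.
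\end{abstract}

\section{Introduction}
An explanation of a neural network is of little use if an imperceptible change of the input replaces it by a different one. Gradient explainability methods are known to have this defect \cite{dombrowski,ghorbani}, and Integrated Gradients (IG) \cite{sundararajan} is no exception. Dombrowski et al.\ \cite{dombrowski} trace the problem to the second derivatives of the network. Lundstrom et al.\ \cite[Theorem 4]{lundstrom} prove that IG is Lipschitz once the first and second derivatives are bounded, with a constant that grows linearly with the size of the domain.

Several authors propose to improve IG by changing the geometry of its paths \cite{salek,zaher,zhang}. Zaher et al.\ \cite{zaher} observe that integrating along geodesics of a learned data manifold weakens attacks on the explanation. Costanza and Simpson \cite{rig} make the construction intrinsic. They attach to each path in a Riemannian manifold a symmetric endomorphism whose eigenvalues are the attributions, and they call the geodesic case Riemannian Integrated Gradients (RIG). Their formula also makes sense in the hyperbolic and mixed-curvature spaces used to represent data \cite{ganea,gu}.

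These works leave open which geometries make robust explanation possible, and whether geodesics are the right paths. The evidence for the robustness of geodesics is experimental, and we know of no earlier result that relates the best achievable robustness to an invariant of the data manifold.

In this article we answer both questions for smooth families of paths that are independent of the network and do not retrace themselves. Robustness at every distance from the base-point is possible exactly on manifolds that are Gromov hyperbolic and uniformly contractible. In particular, no choice of paths achieves it in Euclidean space, in a product of hyperbolic spaces or in the space of positive definite matrices. The sensitivity of every path method is bounded below by an absolute constant times Gromov's $\delta$, a quantity already measured on datasets \cite{khrulkov}.

The proofs rest on identifying the sensitivity of the eigenvalue attributions with the area swept by the paths. The link between area and hyperbolicity is due to Gromov \cite{gromov}. The closest geometric precedent for our classification is Mineyev's characterisation of hyperbolic groups by homological bicombings of bounded area \cite{mineyev1,mineyev2}.

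Section 2 formulates robustness as an axiom in Euclidean space. Section 3 carries it to manifolds and computes the sensitivity of an arbitrary path method. Theorem~\ref{thm:main} is the classification. Theorem~\ref{thm:rig} shows that robustness of RIG is the stronger Anosov property. Theorem~\ref{thm:cheeger} gives the exact optimum on discs, using paths built from a maximal flow.

\section{Robustness of Attributions on Euclidean Space}
This section fixes notation and motivates the axiom studied in the article. For vectors $a,b$ in an inner product space, put $a\odot b=\frac12(ab^{\top}+ba^{\top})$, and let $|a\wedge b|$ be the area of the parallelogram they span. For a symmetric endomorphism $Q$, let $\lambda(Q)$ be its vector of eigenvalues in decreasing order, $\|Q\|$ its operator norm and $\|Q\|_1=\|\lambda(Q)\|_1$ its trace norm. We use the standard facts \cite{bhatia}
\begin{equation}\label{eq:facts}
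\begin{gathered}
\|a\odot b\|_1=|a|\,|b|,\qquad \|\lambda(Q)-\lambda(Q')\|_1\le\|Q-Q'\|_1,\\
\|Q\|_1=\max\{\tr(WQ): W\text{ symmetric},\ \|W\|\le1\}.
\end{gathered}
\end{equation}

A network is a smooth function $F$. We write $\|\nabla F\|$ and $\|\nabla^2F\|$ for the suprema of the length of its gradient and of the operator norm of its Hessian. With base-point $o\in\R^n$, the IG attribution in a unit direction $u$ is $\langle Q_F(p)u,u\rangle$, where
\begin{equation}\label{eq:IG}
Q_F(p)=(p-o)\odot\int_0^1\nabla F(o+t(p-o))\,\dd t.
\end{equation}
Following \cite{rig}, we take the explanation at $p$ to be $\lambda_F(p)=\lambda(Q_F(p))$.

\begin{enumerate}
\item[\textbf{R}] Robustness: There are constants $L,K\ge0$ such that, for all points $p,q$ and all networks $F$ with bounded gradient and Hessian,
\[
\|\lambda_F(p)-\lambda_F(q)\|_1\le\big(L\|\nabla^2F\|+K\|\nabla F\|\big)\,d(p,q).
\]
\end{enumerate}
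We then call the method \emph{$(L,K)$-robust}. It is $(L,K)$-robust \emph{on $U$} if the inequality holds for $p,q\in U$. The constant $L$ is a length. It is the dominant constant for networks that bend sharply, such as smoothed ReLU networks.

\begin{remark}
Differentiating (\ref{eq:IG}) shows that IG is $(R/2,1)$-robust on the ball $B(o,R)$. This guarantee deteriorates with the distance from the base-point. Axiom \textbf{R} asks for one that does not.
\end{remark}

\section{Robustness of Attributions on Riemannian Manifolds}
In this section we first express robustness in terms of area. Second, we classify the manifolds on which Axiom \textbf{R} can hold. Third, we decide when RIG satisfies it. Last, we optimise over the paths.

Throughout, $M$ is a connected Riemannian manifold of dimension $n\ge2$ with a base-point $o$. It is either complete without boundary or compact with boundary.

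\begin{definition}
A \emph{family of paths} is a smooth map $\Gamma:M\times[0,1]\to M$ with $\Gamma(p,0)=o$ and $\Gamma(p,1)=p$. Write $\gamma_p=\Gamma(p,\cdot)$. The family is a \emph{path method} if, for a dense set of $p$, at most countably many pairs $t\ne t'$ satisfy $\gamma_p(t)=\gamma_p(t')$.
\end{definition}

The last condition rules out cancellation caused by retracing an arc. The paths may cross themselves, and no bound is placed on their length or curvature. Minimising geodesics need not form a smooth family, and we do not assume that they do when we come to RIG.

Let $P_t:T_oM\to T_{\gamma_p(t)}M$ be parallel transport along $\gamma_p$, and put
\begin{equation}\label{eq:Q}
T=P_t^{-1}\gamma_p'(t),\qquad G=P_t^{-1}\nabla F(\gamma_p(t)),\qquad Q_F(p)=\int_0^1G\odot T\,\dd t.
\end{equation}
The endomorphism $Q_{F,\gamma}(p)$ of \cite{rig} is $P_1Q_F(p)P_1^{-1}$, so it has the same eigenvalues $\lambda_F(p)$. Axiom \textbf{R} now makes sense on $M$, with $d$ the Riemannian distance.

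\subsection{Sensitivity and Swept Area}
Let $p(s)$ be a curve with $p(0)=p$ and unit initial velocity $v$. At $s=0$ put
\[
V=P_t^{-1}\partial_s\Gamma(p(s),t),\qquad H=P_t^{-1}(\nabla^2F)P_t,\qquad \Omega=P_t^{-1}\nabla_sP_t .
\]
Primes denote derivatives in $t$. We have $V(0)=0$, $|V(1)|=1$ and $G'=HT$. Moreover $\Omega(0)=0$ and $\Omega'=P_t^{-1}\Rm(\partial_t\Gamma,\partial_s\Gamma)P_t$, where $\Rm$ is the curvature tensor. Since $\partial_sG=HV-\Omega G$ and $\partial_sT=V'-\Omega T$,
\begin{equation}\label{eq:var}
\partial_vQ_F=\int_0^1\big(HV\odot T+G\odot V'-\Omega G\odot T-G\odot\Omega T\big)\,\dd t.
\end{equation}

Let $e=T/|T|$, let $\Pi$ be the orthogonal projection onto $T^\perp$, and let $\ell(t)$ be the length of $\gamma_p|_{[t,1]}$. Define
\begin{gather*}
S(p,v)=\int_0^1|V\wedge T|\,\dd t,\qquad S_1(p,v)=\int_0^1|V\wedge T|\,\ell(t)\,\dd t,\\
\Lambda(p,v)=\max_{W}\int_0^1|V\wedge T|\,|We\wedge e|\,\dd t=\max_W\int_0^1|\Pi V|\,|\Pi WT|\,\dd t .
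\end{gather*}
Here $W$ ranges over the symmetric endomorphisms of $T_oM$ with $\|W\|\le1$. The integrands are zero where $T=0$, and they are continuous. We call $S(p,v)$ the \emph{swept area}. The suprema over $p$ and unit $v$ are denoted by $S(\Gamma)$, $S_1(\Gamma)$ and $\Lambda(\Gamma)$.

\begin{lemma}\label{lem:cn}
Put $c_2=2/\pi$ and $c_n=\frac{n^2-1}{n(n+2)}$ for $n\ge3$, so that $c_n>\frac12$ and $c_n\to1$. Then $c_nS(p,v)\le\Lambda(p,v)\le S(p,v)$. If $\gamma_p$ is a geodesic, then $\Lambda(p,v)=S(p,v)$.
\end{lemma}
\begin{proof}
The upper bound holds because $|We\wedge e|\le1$. Along a geodesic $e$ is constant, and a reflection with $We\perp e$ gives equality.

For the lower bound, let $W$ be the reflection in a uniformly random subspace of dimension $k=\lfloor n/2\rfloor$. It suffices to show that $\mathbb E|We\wedge e|\ge c_n$ for each unit vector $e$. For $n=2$ the expectation is the mean of $|\sin2\theta|$, which is $2/\pi$. In general, let $y$ be the squared length of the projection of $e$ to the subspace. Then $|We\wedge e|\ge|We\wedge e|^2=4y(1-y)$, whose mean is $4k(n-k)/(n(n+2))$. Finally, $4k(n-k)\ge n^2-1$. \qed
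\end{proof}

The next proposition identifies $\Lambda$ as the coefficient of the Hessian.

\begin{proposition}\label{prop:exact}
Let $\Gamma$ be a path method.
\begin{enumerate}
\item[(a)] If $\Gamma$ is $(L,K)$-robust on an open set $U$, then $L\ge\Lambda(p,v)$ for all $p\in U$ and all unit $v\in T_pM$.
\item[(b)] If $M$ is compact and $L>\Lambda(\Gamma)$, then $\Gamma$ is $(L,K)$-robust for some $K$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) If $M$ has a boundary, extend it slightly across the boundary; the networks below are then restricted to $M$. By continuity we may assume that $p$ is an interior point and that $\gamma_p$ has at most countably many self-intersections. Let $A$ be the set of $t\in(0,1)$ with $T(t)\ne0$ and $\gamma_p^{-1}(\gamma_p(t))=\{t\}$. It has full measure in $\{T\ne0\}$. Near $t\in A$ the curve is embedded, and the rest of the curve stays away from $\gamma_p(t)$. Hence $A$ is open.

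Fix $W$ attaining $\Lambda(p,v)$, and fix $\epsilon>0$. For each $t_0\in A$ there is a symmetric orthogonal map $H_0$ with $\langle H_0\Pi V,\Pi WT\rangle=|\Pi V||\Pi WT|$ at $t_0$. Patch the fields $\Pi H_0\Pi$ with a partition of unity and multiply by a cut-off. This gives a smooth symmetric field $\hat H(t)$, compactly supported in $A$, with
\[
\|\hat H\|\le1,\qquad \hat HT=0,\qquad \int_0^1\langle \hat HV,WT\rangle\,\dd t\ge\Lambda(p,v)-\epsilon .
\]
Choose a smooth $\chi:[0,\infty)\to[0,1]$, equal to $1$ near $0$ and to $0$ on $[1,\infty)$, with $|r\chi'(r)|+|r^2\chi''(r)|\le\epsilon$. A slowly varying function of $\log r$ will do. For small $\rho>0$ define, in a tubular neighbourhood of $\gamma_p(\operatorname{supp}\hat H)$,
\[
F\big(\exp_{\gamma_p(t)}P_ty\big)=\tfrac12\langle \hat H(t)y,y\rangle\,\chi(|y|/\rho),\qquad y\perp T(t),
\]
and extend $F$ by zero. For small $\rho$ its support meets no other part of $\gamma_p$.

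The Hessian in the variable $y$ has norm at most $1+3\epsilon$. All other first and second derivatives in tubular coordinates are $O(\rho)$. Therefore $\|\nabla F\|=O(\rho)$ and $\|\nabla^2F\|\le1+3\epsilon+O(\rho)$. Along $\gamma_p$ we have $G=0$ and $H=\hat H$. Thus $Q_F(p)=0$, so $\|\lambda_F(q)-\lambda_F(p)\|_1=\|Q_F(q)\|_1$ for every $q$. Robustness and (\ref{eq:var}) give
\[
\Lambda(p,v)-\epsilon\le\tr(W\partial_vQ_F)\le\|\partial_vQ_F\|_1\le L(1+3\epsilon)+O(\rho).
\]
Let $\rho\to0$ and then $\epsilon\to0$.

(b) By compactness, the last three terms of (\ref{eq:var}) are bounded by a constant times $\|\nabla F\|$. For $\eta>0$ put $\Pi_\eta=\Id-TT^\top/(|T|^2+\eta^2)$. The vectors $V-\Pi_\eta V$ and $WT-\Pi_\eta WT$ are smooth multiples of $T$, and $HT=G'$. Hence
\[
\langle HV,WT\rangle=\langle H\Pi_\eta V,\Pi_\eta WT\rangle+\langle G',Z\rangle,
\]
where $Z$ is smooth in $(p,v,W,t)$ and independent of $F$. After integration by parts, the last term contributes at most $K_\eta\|\nabla F\|$. Since $\|\Pi_\eta-\Pi\|\,|T|\le\eta/2$, the first term is at most $\|\nabla^2F\|\,(|\Pi V||\Pi WT|+\eta|V|)$. For small $\eta$ we obtain $\|\partial_vQ_F\|_1\le L\|\nabla^2F\|+K\|\nabla F\|$. Integrate along curves and use (\ref{eq:facts}). \qed
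\end{proof}

\begin{remark}
The network constructed in (a) vanishes near $p$. Thus the perturbation changes the explanation and leaves the prediction untouched.
\end{remark}

On a non-compact manifold the constant $K$ has to be controlled as well.

\begin{proposition}\label{prop:upper}
Suppose that $\|\Rm(a,b)\|\le\kappa|a\wedge b|$ on $M$, and that $S(\Gamma)$ and $S_1(\Gamma)$ are finite. Then $\Gamma$ is $(2S(\Gamma),\,1+2\kappa S_1(\Gamma))$-robust.
\end{proposition}
\begin{proof}
After integration by parts, the first two terms of (\ref{eq:var}) become
\begin{equation}\label{eq:parts}
G(1)\odot V(1)+\int_0^1(HV\odot T-HT\odot V)\,\dd t .
\end{equation}
The integrand is unchanged when $V$ is replaced by $\Pi V$, so its trace norm is at most $2\|\nabla^2F\|\,|V\wedge T|$. Also $\|\Omega(t)\|\le\kappa\int_0^t|V\wedge T|$. By Fubini's theorem the last two terms of (\ref{eq:var}) contribute at most $2\kappa S_1(p,v)\|\nabla F\|$. \qed
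\end{proof}

The following lemma lets us ignore self-intersections when constructing paths.

\begin{lemma}\label{lem:generic}
Let $\Gamma$ be a family of paths that maps $M\times(0,1)$ into the interior of $M$, and let $\epsilon>0$. There is a path method whose values of $S$, $S_1$ and $\Lambda$ exceed those of $\Gamma$ by at most $\epsilon$.
\end{lemma}
\begin{proof}
For $a,b$ in the open unit ball of $T_oM$, put
\[
\Gamma_{a,b}(p,t)=\exp_{\Gamma(p,t)}\big(\varphi(p,t)P_t(a+tb)\big),
\]
where $\varphi$ is smooth, positive for $0<t<1$ and zero for $t=0,1$. The three quantities depend continuously on $\Gamma$ in the $C^1$ topology, locally uniformly in $p$. Using a locally finite sum of small bump functions, choose $\varphi$ so small in $C^1$ that they change by at most $\epsilon$, and that $\exp$ is a diffeomorphism onto its image on the balls involved.

For fixed $p$, the map $(a,b,t,t')\mapsto(\Gamma_{a,b}(p,t),\Gamma_{a,b}(p,t'))$ is a submersion on $0<t<t'<1$. Since $n\ge2$, parametric transversality shows that, for almost every $(a,b)$, the self-intersection pairs form a discrete subset of this triangle. Likewise the curve misses $o$ and $p$ for $0<t<1$. Choose $(a,b)$ that works for a countable dense set of $p$. \qed
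\end{proof}

\subsection{The Manifolds that Admit Robust Attributions}
In this subsection $M$ is complete and has no boundary. It has \emph{bounded geometry} if its sectional curvature is bounded and its injectivity radius is bounded away from zero. A geodesic triangle is \emph{$\delta$-slim} if each side lies within distance $\delta$ of the union of the other two. Let $\delta(M)$ be the infimum of the $\delta$ for which all triangles are $\delta$-slim. The manifold is \emph{Gromov hyperbolic} if $\delta(M)<\infty$. It is \emph{uniformly contractible} if for every $r$ there is an $R$ such that every ball $B(x,r)$ contracts to a point inside $B(x,R)$.

Propositions~\ref{prop:hyp} and~\ref{prop:contr} show that bounded swept area forces both properties. The first is a form of Gromov's isoperimetric criterion \cite{gromov}. We prove it by the usual detour argument (compare \cite{bonk}) in order to obtain a local statement with an absolute constant.

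\begin{proposition}\label{prop:hyp}
Let $0<r\le\infty$, and let $\Gamma$ be a family of paths with $S(p,v)\le S$ for all $p\in B(o,3r)$ and all unit $v$. Then every geodesic triangle with vertices in $B(o,r)$ is $96S$-slim.
\end{proposition}
\begin{proof}
A Lipschitz loop $\sigma$ in $B(o,3r)$ bounds the disc $(s,t)\mapsto\Gamma(\sigma(s),t)$, whose area is at most $S\cdot\mathrm{length}(\sigma)$. By Stokes' theorem, any $1$-Lipschitz functions $f_1,f_2$ on $M$ satisfy
\begin{equation}\label{eq:loop}
\Big|\oint_\sigma f_1\,\dd f_2\Big|\le S\cdot\mathrm{length}(\sigma).
\end{equation}

Let the vertices be $a,b,c$, and let $w$ be a point of $[a,b]$ nearest to $c$. Consider the path $\beta=[a,w]\cup[w,c]$. If $z\in[a,w]$ and $y\in[w,c]$, then $d(y,w)\le d(y,z)$, and so $d(w,z)\le2d(y,z)$. Hence each subarc of $\beta$ is at most three times as long as the distance between its ends.

Let $x\in[a,c]$ maximise the distance to $\beta$, and call this distance $D$. Then $x$ is at least $D$ away from $a$ and $c$. Let $x_-,x_+$ be the points of $[a,c]$ at distance $2D$ on either side of $x$, or the endpoints if these are closer. Let $y_\pm$ be points of $\beta$ nearest to $x_\pm$. The segments $[x_-,x_+]$ and $[x_\pm,y_\pm]$, together with the subarc of $\beta$ between $y_-$ and $y_+$, form a loop in $B(o,3r)$. Its length is at most $4D+2D+18D$, and only $[x_-,x_+]$ enters the open ball $B(x,D)$. Apply (\ref{eq:loop}) with $f_1=\max(D-d(x,\cdot),0)$ and $f_2=d(a,\cdot)$. This gives $D^2\le24SD$, so $D\le24S$.

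Now let $y\in\beta$. By connectedness, some point of $[a,c]$ is within $D$ of both parts into which $y$ divides $\beta$. The two corresponding points of $\beta$ bound a subarc that contains $y$ and has length at most $6D$. Hence $d(y,[a,c])\le4D\le96S$. In particular $[a,w]$ lies within $96S$ of $[a,c]$. By symmetry $[w,b]$ lies within $96S$ of $[b,c]$. \qed
\end{proof}

For the remaining steps we use three known results.
\begin{enumerate}
\item[(i)] \emph{Triangulation} \cite{bowditch} (see also \cite{bdg}). A complete manifold of bounded geometry is bi-Lipschitz homeomorphic to a simplicial complex $\Sigma$ of bounded vertex degree, with the path metric in which all simplices are regular with unit edges.
\item[(ii)] \emph{Deformation} \cite{ff}, \cite[Section 10.3]{epstein}. There is a constant $c$ with the following property. Every compactly supported integral current $z$ in $\Sigma$ whose boundary is a simplicial chain can be written as $z=z'+\partial y$, where $z'$ is simplicial, $y$ is a compactly supported integral current, and $|z'|,\mass(y)\le c\,\mass(z)$. Here $\mass$ is mass and $|z'|$ counts simplices with multiplicity.
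\item[(iii)] \emph{Embedding} \cite[Theorem 1.1]{bs}. If $M$ is Gromov hyperbolic and has bounded geometry, there are a convex set $C$ in some hyperbolic space $\HH^m$, a constant $\mu>0$ and a map $f_0:M\to C$ such that $|d(f_0(p),f_0(q))-\mu\, d(p,q)|$ is bounded and $C$ lies within bounded distance of $f_0(M)$.
\end{enumerate}

The swept area only controls two-dimensional Jacobians. Nevertheless, an induction over small simplices in the manner of Almgren \cite{almgren} yields control in every dimension.

\begin{proposition}\label{prop:contr}
If $M$ has bounded geometry and carries a family of paths with $S=S(\Gamma)<\infty$, then $M$ is uniformly contractible.
\end{proposition}
\begin{proof}
\emph{Step 1: a loop through $x$ contracts within a distance of $x$ that depends only on its length.} We may assume that the loop is smooth, of length $l$. It bounds a smooth disc $u$ of area at most $Sl$. Let $i\in(0,1]$ be a lower bound for the injectivity radius. Choose a smooth function $\rho$ on $M$ with $|\rho-d(x,\cdot)|\le1$ and $|\dd\rho|\le2$.

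By the coarea formula, the lengths of $u$ on the level sets of $\rho\circ u$ have integral at most $2Sl$. So this length is less than $i$ for some regular value $s\in(l+1,\,l+2+2Sl/i)$. The component of $\{\rho\circ u\le s\}$ containing the boundary circle is a disc with holes. The boundary of each hole maps to a loop of length less than $i$, which contracts in a ball of radius $i$. Filling the holes gives a null-homotopy in $B(x,s+3)$.

\emph{Step 2: there is a constant $C_0$ such that every simplicial $k$-cycle $z$ in $\Sigma$, with $k\ge1$, bounds a simplicial chain $w$ with $|w|\le C_0|z|$.} Identify $M$ with $\Sigma$ by (i). Subdivide $\Sigma$ barycentrically a fixed number of times, so that all simplices of positive dimension have mass at most $\epsilon$. For a vertex $p$ of the subdivision, let $\mathcal C(p)$ be the current $\gamma_p$. For each oriented $j$-simplex $\sigma$ of the subdivision, $1\le j\le n$, we construct a current $\mathcal C(\sigma)$ with
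\begin{equation}\label{eq:cone}
\partial\mathcal C(\sigma)=\sigma-\mathcal C(\partial\sigma),\qquad \mass(\mathcal C(\sigma))\le a_j\epsilon,
\end{equation}
where $\mathcal C$ is extended linearly and $a_j$ does not depend on $\epsilon$.

For an edge, take the surface $\Gamma(\sigma\times[0,1])$. The mass bound holds because $S<\infty$. For $j\ge2$, the current $\sigma-\mathcal C(\partial\sigma)$ is by induction a cycle of mass at most $b_j\epsilon$, where $b_j=1+(j+1)a_{j-1}$. Put $a_j=cb_j$, and fix $\epsilon$ so that $a_j\epsilon<1$ for $2\le j\le n$. When (ii) is applied to this cycle, the simplicial part has $|z'|<1$ and so vanishes. We may therefore take $\mathcal C(\sigma)=y$.

By (\ref{eq:cone}), $z=\partial\mathcal C(z)$, and $\mass(\mathcal C(z))$ is at most a constant times $|z|$. Applying (ii) to $\mathcal C(z)$ gives $w$. The components of the support of $w$ that miss $z$ carry cycles and can be discarded. So we may also assume that $w$ lies within distance $C_0|z|$ of $z$.

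\emph{Step 3.} Suppose that $\Sigma$ is not uniformly contractible. Then there are $r$ and vertices $x_j$ such that the combinatorial $r$-ball about $x_j$ does not contract in the $j$-ball. As the degree is bounded, there are finitely many isomorphism types of pointed balls of each radius. After passing to a subsequence, there is thus a connected pointed complex $(\Sigma_\infty,x_\infty)$ such that, for each $R$, the $R$-balls about $x_\infty$ and $x_j$ are isomorphic for all large $j$.

Any edge loop or cycle of positive dimension in $\Sigma_\infty$ has a copy near $x_j$ for large $j$. By Steps 1 and 2 the copy is filled within a radius independent of $j$, so the filling exists in $\Sigma_\infty$ too. Hence $\Sigma_\infty$ is simply connected and acyclic, and it is contractible by the theorems of Hurewicz and Whitehead. Its $r$-ball is compact, so it contracts in some $R$-ball. The same then holds at $x_j$ for large $j$, a contradiction. \qed
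\end{proof}

For the converse we import the geodesics of hyperbolic space into $M$.

\begin{proposition}\label{prop:suff}
If $M$ has bounded geometry and is Gromov hyperbolic and uniformly contractible, then it carries a robust path method. The constants can be chosen independently of the base-point.
\end{proposition}
\begin{proof}
We begin with an extension property. Let $Y$ be a uniformly contractible manifold of bounded geometry, such as $M$ or $\HH^m$, and triangulate it by (i). For all $k$ and $a$ there is an $a'$ such that every $a$-Lipschitz map $\partial\Delta^k\to Y$ extends to an $a'$-Lipschitz map of the simplex $\Delta^k$. Indeed, the map has a simplicial approximation on a subdivision depending only on $k$ and $a$, and the straight-line homotopy to it is uniformly Lipschitz. The approximation is null-homotopic in a ball of bounded radius, so it has a piecewise linear extension there. Up to isomorphism there are only finitely many such balls and simplicial maps, which bounds the Lipschitz constants.

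Consider now a finite-dimensional complex of unit simplices or prisms. Suppose that a map to $Y$ is given on a subcomplex containing the vertices, is uniformly Lipschitz on cells, and sends adjacent vertices a bounded distance apart. By induction over skeleta, it has an extension that is uniformly Lipschitz on all cells. Recall also that, by mollification, a Lipschitz map of manifolds can be uniformly approximated by smooth maps with bounded differential, relative to a closed set near which it is smooth. We apply these facts three times, with $f_0$ and $C$ as in (iii).

First, extend $f_0$ from the vertices of $M$ and smooth the result. This gives $f:M\to\HH^m$ at bounded distance from $f_0$. Let $U$ be an open metric neighbourhood of $C$, of finite radius, that contains $f(M)$. It is convex. Second, triangulate $\HH^m$ by (i). Send each vertex $y$ of a simplex meeting $U$ to a point of $M$ whose image under $f_0$ is within bounded distance of $y$. Extending and smoothing gives $\bar f:U\to M$, and $\bar f\circ f$ is at bounded distance from the identity. Third, extend over $M\times[0,1]$ to obtain a homotopy $\Phi$ from $\bar f\circ f$ to the identity. Make it stationary near its ends and smooth it. Let $a$ bound the differentials of $f$, $\bar f$ and $\Phi$.

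Let $\gamma_p$ consist of three pieces: a fixed path from $o$ to $\bar f(f(o))$, the image under $\bar f$ of the hyperbolic geodesic $[f(o),f(p)]$, and the track $\Phi(p,\cdot)$. A reparametrisation independent of $p$ makes this a smooth family $\Gamma$.

The first piece sweeps no area. The third sweeps area at most $a^2$ and has length at most $a$. For the second, let $D=d(f(o),f(p))$. At distance $s$ from $f(p)$, the normal part of the variation field of the geodesic has length at most $a\sinh(D-s)/\sinh D\le ae^{-s}$. The map $\bar f$ multiplies areas by at most $a^2$, and the remaining length of $\gamma_p$ from this point is at most $a(s+1)$. Therefore
\[
S(\Gamma)\le a^2+\int_0^\infty a^3e^{-s}\,\dd s,\qquad S_1(\Gamma)\le a^3+\int_0^\infty a^4(s+1)e^{-s}\,\dd s .
\]
Both are finite. Lemma~\ref{lem:generic} and Proposition~\ref{prop:upper} finish the proof. \qed
\end{proof}

By Proposition~\ref{prop:exact}(a) and Lemma~\ref{lem:cn}, an $(L,K)$-robust path method has $S(\Gamma)\le2L$. Together with Propositions~\ref{prop:hyp}, \ref{prop:contr} and~\ref{prop:suff}, this establishes the classification.

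\begin{theorem}\label{thm:main}
A complete Riemannian manifold $M$ of bounded geometry admits a path method satisfying Axiom \textbf{R} if and only if it is Gromov hyperbolic and uniformly contractible. Every $(L,K)$-robust path method satisfies $L\ge\delta(M)/192$.
\end{theorem}

A manifold containing an isometric copy of the Euclidean plane is not Gromov hyperbolic. This excludes $\R^n$, products of hyperbolic spaces and the positive definite matrices with their affine-invariant metric. On universal covers there is also a gap: $L$ is either bounded for a suitable method, or grows at least linearly for all methods, as it does for IG.

\begin{corollary}\label{cor:gap}
Let $M$ be the universal cover of a closed Riemannian manifold $N$. Then $M$ admits a robust path method if and only if $N$ is aspherical and $\pi_1(N)$ is word hyperbolic. Otherwise, for $R\ge6\operatorname{diam}N$, every path method that is $(L,K)$-robust on $B(o,R)$ has $L\ge c_*R$, where $c_*>0$ is an absolute constant.
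\end{corollary}
\begin{proof}
By cocompactness, $M$ is uniformly contractible exactly when it is contractible. It is quasi-isometric to $\pi_1(N)$. This gives the first claim.

Suppose that a path method is $(L,K)$-robust on $B(o,R)$. Then $M$ is contractible, and triangles with vertices in $B(o,R/3)$ are $192L$-slim by Proposition~\ref{prop:hyp}. Every ball of radius $R/6$ has a translate inside $B(o,R/3)$. Gromov's local-to-global theorem \cite{gromov}, \cite[Appendix A]{coulon} provides an absolute constant $C_1$ such that a simply connected geodesic space is hyperbolic if, for some $\delta>0$, all triangles with vertices in any ball of radius $C_1\delta$ are $\delta$-slim. So either $M$ is hyperbolic or $R/6\le192C_1L$. \qed
\end{proof}

\begin{remark}\label{rem:average}
Averaging finitely many methods does not remove the obstruction. Consider a convex combination, with weights $w_j>0$, of the endomorphisms of $T_pM$ given by path methods $\Gamma_j$ with arbitrary base-points. Assume that, for a dense set of $p$, the paths have at most countably many intersections with themselves and each other. The networks in the proof of Proposition~\ref{prop:exact}(a) can then be built along all the paths at once, with disjoint supports and a common $W$ on $T_pM$. Averaging over $W$ gives $L\ge c_n\sum_jw_jS_j(p,v)$. So robustness of the average makes every $S(\Gamma_j)$ finite.
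\end{remark}

\subsection{Robustness of Riemannian Integrated Gradients}
RIG is defined by (\ref{eq:Q}) with $\gamma_p$ any choice of minimising geodesic from $o$ to $p$. We first show that the cut locus is fatal to it.

\begin{lemma}\label{lem:cut}
Let $M$ be complete without boundary. If the RIG attributions $\lambda_F$ are continuous for every compactly supported $F$, then $\exp_o$ is a diffeomorphism.
\end{lemma}
\begin{proof}
Suppose that two distinct minimising geodesics $\beta_1,\beta_2$ join $o$ to $p$. They meet only at their ends. Let $E$ be a parallel unit normal field along $\beta_1$. Choose $F$ supported near the midpoint of $\beta_1$ and away from $\beta_2$, with $\nabla F=\varphi E$ along $\beta_1$ for a function $\varphi\ge0$ that is not identically zero. An interior point of $\beta_i$ has a unique minimising geodesic from $o$, namely a part of $\beta_i$. So $\lambda_F$ vanishes on the interior of $\beta_2$, but has a non-zero limit at $p$ along $\beta_1$. This contradicts continuity.

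Minimising geodesics from $o$ are therefore unique, and their initial velocities define a continuous, injective and proper map $M\to T_oM$. By invariance of domain it is onto. Thus all geodesics from $o$ minimise for all time, and $\exp_o$ is a diffeomorphism. \qed
\end{proof}

In particular, RIG is discontinuous on every closed manifold. For the non-compact case, recall that the geodesic flow of a closed manifold $N$ is \emph{Anosov} if the directions transverse to it split into invariant bundles that are exponentially contracted in forward and in backward time. We use two facts. If $N$ has no conjugate points and no non-zero normal Jacobi field is bounded on $\R$, then the flow is Anosov \cite[Theorem 3.2]{eberlein}. If the flow is Anosov, then $N$ has no conjugate points and both bundles are transverse to the fibres of the unit tangent bundle \cite{klingenberg,mane}.

\begin{theorem}\label{thm:rig}
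Let $M$ be a Riemannian cover of a closed manifold $N$. Then $\mathrm{RIG}$ on $M$ satisfies Axiom \textbf{R}, for all base-points with the same constants, if and only if $M$ is the universal cover and the geodesic flow of $N$ is Anosov.
\end{theorem}
\begin{proof}
Suppose that RIG is $(L,K)$-robust for all base-points. By Lemma~\ref{lem:cut}, $M$ is simply connected and has no conjugate points, and RIG is a path method. Its variation fields are the Jacobi fields vanishing at the base-point. Parametrise geodesics by arc length. Proposition~\ref{prop:exact}(a) and Lemma~\ref{lem:cn} show that every normal Jacobi field with $J(0)=0$ satisfies
\begin{equation}\label{eq:jacobi}
\int_0^D|J(t)|\,\dd t\le L\,|J(D)|\qquad\text{for all }D>0 .
\end{equation}
The left-hand side $I(D)$ obeys $I'\ge I/L$. Hence $|J(D)|\ge L^{-1}e^{(D-1)/L}I(1)$ for $D\ge1$.

Let $Y$ be a normal Jacobi field bounded on $\R$. Let $J_k$ be the normal Jacobi field with $J_k(-k)=0$ and $J_k(0)=Y(0)$. The field $Y-J_k$ vanishes at $0$, and its value at $-k$ is bounded independently of $k$. The growth estimate on the reversed geodesic gives $\int_{-1}^0|Y-J_k|\to0$. Since Jacobi fields form a finite-dimensional space, $J_k\to Y$ locally uniformly. Apply (\ref{eq:jacobi}) to $J_k$ on $[-k,D]$ and pass to the limit. This gives $\int_0^D|Y|\le L|Y(D)|$ for all $D>0$, so $Y$ grows exponentially unless it is zero. Hence $Y=0$, and the flow is Anosov.

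Conversely, let the flow be Anosov and $M$ simply connected. There are no conjugate points, so RIG is a path method. A normal Jacobi field splits as $J=J^s+J^u$. By transversality and compactness, $|J^s|$ and $|J^u|$ are comparable to the norms of the corresponding vectors tangent to the unit tangent bundle. So there are $C,\mu>0$ such that, for $t\le t'$,
\[
|J^s(t')|\le Ce^{-\mu(t'-t)}|J^s(t)|,\qquad |J^u(t)|\le Ce^{-\mu(t'-t)}|J^u(t')| .
\]
If $J(0)=0$, then $|J^s(0)|=|J^u(0)|$, whence $|J^s(t)|\le C^2e^{-\mu(t+D)}|J^u(D)|$ for $t,D\ge0$. For $D$ larger than some $D_0$ this gives $|J^u(D)|\le2|J(D)|$, and therefore
\[
|J(t)|\le C'e^{-\mu(D-t)}|J(D)|,\qquad 0\le t\le D .
\]
After enlarging $C'$ the same holds for $D\le D_0$. Indeed, $|J(t)|$ is uniformly comparable to $t|J'(0)|$ on $[0,D_0]$, by compactness and the absence of conjugate points. Thus $S(\Gamma)\le C'/\mu$ and $S_1(\Gamma)\le C'/\mu^2$, and Proposition~\ref{prop:upper} applies. \qed
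\end{proof}

Geodesics can therefore fail where other paths succeed. For example, let $N$ be a surface of genus two containing a round hemisphere. It has conjugate points, so RIG is not robust on its universal cover, whereas Corollary~\ref{cor:gap} provides a robust method there. In constant negative curvature, on the other hand, RIG is optimal in the limit of high dimension.

\begin{proposition}\label{prop:Hn}
On hyperbolic $n$-space of curvature $-k^2$, $\mathrm{RIG}$ is $(1/k,4)$-robust, and every $(L,K)$-robust path method has $L\ge c_n/k$.
\end{proposition}
\begin{proof}
Split $V$ into its tangential and normal parts. By (\ref{eq:parts}), the tangential part contributes at most $\|\nabla F\|$ to the first two terms of (\ref{eq:var}). In arc length $t\in[0,D]$, the normal part is $\sinh(kt)/\sinh(kD)$ times a constant vector of length at most one. Its total variation is at most one, and $S\le1/k$ and $S_1\le1/k^2$. So it contributes at most $\|\nabla^2F\|/k+\|\nabla F\|$. The curvature terms contribute at most $2k^2S_1\|\nabla F\|\le2\|\nabla F\|$.

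For the lower bound, take a circle of radius $r$ in a totally geodesic plane. Projection onto the plane is $1$-Lipschitz, so every disc bounded by the circle has at least the area of the round one. Hence any family of paths has $S(\Gamma)\ge\tanh(kr/2)/k$. Let $r\to\infty$ and apply Proposition~\ref{prop:exact}(a) and Lemma~\ref{lem:cn}. \qed
\end{proof}

\subsection{An Optimal Choice of Paths on Surfaces}
On a compact data domain every path method is robust, and the question becomes how small $L$ can be. We solve this problem exactly in dimension two. Let $M$ be a closed disc with an arbitrary smooth metric and outward unit normal $\nu$. Its \emph{Cheeger constant} is
\[
h=\inf_E\frac{\mathrm{length}(\partial E)}{\mathrm{area}(E)},
\]
where $E$ ranges over the smooth compact subdomains of the interior of $M$. The paths will follow a nearly maximal flow. We need the following variant of the continuous max-flow min-cut theorem of Strang \cite{strang}.

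\begin{lemma}\label{lem:flow}
For every $r>1/h$ there is a smooth vector field $X$ on $M$ with $|X|\le r$ and $\dv X>1$, and with $\langle X,\nu\rangle>0$ on $\partial M$.
\end{lemma}
\begin{proof}
Extend $M$ to an open surface $\hat M$. Consider the pairs $(\dv X-1,\langle X,\nu\rangle)\in C(M)\times C(\partial M)$, where $X$ is a smooth compactly supported field on $\hat M$ with $|X|\le r$. Suppose that this convex set misses the open cone of positive pairs. The Hahn--Banach theorem gives non-negative measures $\mu$ on $M$ and $\sigma$ on $\partial M$, not both zero, with
\[
\int\dv X\,\dd\mu+\int\langle X,\nu\rangle\,\dd\sigma\le\mu(M)
\]
for all such $X$. The distributional gradient of $\mu$ on $\hat M$ is then a finite measure. So $\mu$ has a density $u\ge0$ of bounded variation that vanishes outside $M$. On $\partial M$ the measure $-Du$ is a non-negative multiple of $\nu$, and it cannot cancel $\nu\sigma$. Taking the supremum over $X$ gives
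\[
r\big(|Du|(\hat M)+\sigma(\partial M)\big)\le\int u\le h^{-1}|Du|(\hat M).
\]
The second inequality follows from the coarea formula, after approximating $u$ by smooth functions supported in the interior of $M$. As $r>1/h$, both $u$ and $\sigma$ vanish, a contradiction. \qed
\end{proof}

\begin{proposition}\label{prop:S}
The infimum of $S(\Gamma)$ over all families of paths is $1/h$. It is approached by families that map $M\times(0,1)$ into the interior.
\end{proposition}
\begin{proof}
Write the area form as $\dd\alpha$. By Stokes' theorem on the swept disc, $|\oint_\sigma\alpha|\le S(\Gamma)\,\mathrm{length}(\sigma)$ for each smooth loop $\sigma$. Summing over the components of $\partial E$ gives $S(\Gamma)\ge1/h$.

Let $X$ be as in Lemma~\ref{lem:flow}, and let $\phi_t$ be the flow of $-X$. For $t>0$ it maps $M$ into the interior and multiplies areas by at most $e^{-t}$. Fix any family of paths $\Gamma_0$ and a large $t_0$. Let $\gamma_p$ follow the flow line from $o$ to $\phi_{t_0}(o)$, then the curve $\phi_{t_0}\circ\Gamma_0(p,\cdot)$, and then the flow line from $\phi_{t_0}(p)$ back to $p$. Smooth the two corners by a strictly increasing reparametrisation independent of $p$.

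The first piece sweeps no area, and the second sweeps at most $e^{-t_0}S(\Gamma_0)$. Since $X(\phi_t(p))=\dd\phi_tX(p)$, the third sweeps
\[
\int_0^{t_0}|\dd\phi_tv\wedge\dd\phi_tX(p)|\,\dd t\le|v\wedge X(p)|\int_0^\infty e^{-t}\,\dd t\le r .
\]
Let $t_0\to\infty$ and $r\to1/h$. \qed
\end{proof}

By Lemma~\ref{lem:cn}, these paths are optimal up to a factor $\pi/2$. The remaining factor is gained by making their direction equidistribute without sweeping more area. We use fine area-preserving shears, in the spirit of convex integration \cite{pdr}.

\begin{proposition}\label{prop:shear}
Let $\Gamma$ be a family of paths that maps $M\times(0,1)$ into the interior. There are families of the same kind whose value of $\Lambda$ exceeds $\frac2\pi S(\Gamma)$ by as little as we wish.
\end{proposition}
\begin{proof}
Identify $M$ with the unit disc in $\R^2$, and put $\tau=\partial_t\Gamma$. Fix a small $\epsilon>0$, and let $Z$ be the compact set of $(p,t)$ with $\epsilon\le t\le1-\epsilon$ and $|\tau|\ge\epsilon$. Tile $\R^2\times\R$ by congruent cubes with no face parallel to the $t$-axis. Take them so small that, on each cube meeting $Z$, we have $0<t<1$ and one of the two coordinate functions $\theta$ on $M$ satisfies $\dd\theta(\tau)\ne0$.

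On each such cube choose a cut-off $\chi$ supported in its interior and equal to $1$ outside a thin neighbourhood of the faces. The faces are transverse to the $t$-axis. So we can arrange that, for every $p$, the set of $t$ with $(p,t)\in Z$ at which no cut-off equals $1$ has measure at most $\epsilon$.

Choose smooth $1$-periodic functions $\varphi,\psi$ with $\varphi'(y)=\tan\pi y$ and $\psi'(y)=1$ for $|y|\le\frac12-\epsilon$. For a given cube, let $\xi,\xi^\perp$ be an orthonormal frame on $M$ with $\dd\theta(\xi)=0$. Evaluate it at $\Gamma(p,t)$ and write $\tau=a\xi+b\xi^\perp$, so that $b\ne0$. On the cube define
\[
\Gamma_\eta=\Gamma+\frac{\eta\,\chi}{\dd\theta(\tau)}\big(b\,\varphi(y)-a\,\psi(y)\big)\xi,\qquad y=\frac{\theta\circ\Gamma}{\eta},
\]
and put $\Gamma_\eta=\Gamma$ outside these cubes. For small $\eta$ this is a family of the required kind. Uniformly in $(p,t)$,
\[
\dd\Gamma_\eta=(\Id+m\,\xi\otimes\dd\theta)\,\dd\Gamma+O(\eta),\qquad m=\frac{\chi\,(b\varphi'(y)-a\psi'(y))}{\dd\theta(\tau)} .
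\]
The shear $\Id+m\,\xi\otimes\dd\theta$ has determinant one, so the density $|V\wedge T|$ changes by $O(\eta)$. The curves converge uniformly with bounded speed, so their parallel transports converge uniformly too.

Where $\chi=1$ and $y$ is within $\frac12-\epsilon$ of an integer, the new velocity is $b(\tan(\pi y)\,\xi+\xi^\perp)+O(\eta)$. Up to $O(\eta)$, its line makes the angle $\pi y$ with $\xi^\perp$. In dimension two, $|We\wedge e|\le|\sin2\omega|$, where $\omega$ is the angle between $e$ and an eigenvector of $W$. So where $\chi=1$, the mean of the limiting weight $|We\wedge e|$ over a period of $y$ is at most $2/\pi+2\epsilon$.

On each cube $\partial_t(\theta\circ\Gamma)$ is bounded away from zero. Hence, as $\eta\to0$, the integral in $t$ converges to the integral of the mean over $y$, uniformly in $(p,v,W)$. The times at which no cut-off equals $1$ contribute at most $C\epsilon$, where $C$ depends only on $\Gamma$. Therefore
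\[
\limsup_{\eta\to0}\Lambda(\Gamma_\eta)\le\Big(\frac2\pi+2\epsilon\Big)S(\Gamma)+C\epsilon ,
\]
and $\epsilon$ was arbitrary. \qed
\end{proof}

Lemma~\ref{lem:cn} and Proposition~\ref{prop:S} give $\Lambda(\Gamma)\ge2/(\pi h)$ for every path method. Propositions~\ref{prop:S} and~\ref{prop:shear}, followed by Lemma~\ref{lem:generic}, show that this bound is sharp. By Proposition~\ref{prop:exact} we arrive at the following result.

\begin{theorem}\label{thm:cheeger}
Let $M$ be a compact Riemannian disc with Cheeger constant $h$ and any base-point. The infimum of the constants $L$ for which some path method is $(L,K)$-robust, for some $K$, equals
\[
\frac{2}{\pi h}.
\]
\end{theorem}

\begin{remark}
Consider a smooth convex planar domain of diameter $D$ lying in a strip $|x_2|\le w/2$. The divergence theorem for $x_2\partial_2$ gives $h\ge2/w$, so the optimum is at most $w/\pi$. IG has $\Lambda=\frac12\max_p|p-o|\ge D/4$ for every base-point. Thus geodesics can lose an arbitrarily large factor even on a flat domain. Note that Theorem~\ref{thm:cheeger} optimises $L$ alone, and $K$ may grow as the infimum is approached.
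\end{remark}

\section{Conclusion}
The sensitivity of eigenvalue attributions was shown to be governed by the area swept by the integration paths. In bounded geometry, a uniformly robust path method exists precisely when the manifold is Gromov hyperbolic and uniformly contractible. On universal covers of closed manifolds, RIG is such a method precisely when the geodesic flow is Anosov. On discs, the optimal coefficient is $2/(\pi h)$. These are worst-case statements over all networks. Paths that depend on the network, and averages over a continuum of paths, are not covered and remain to be classified.

\end{document}
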